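\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,enumitem,microtype}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}
\renewcommand{\theexample}{1(\alph{example})}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Uopt}{U_{\mathrm{opt}}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Searching for Puncturing Certificates in Hypergraphs:\\ Logarithmic Gaps, Rounding, and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
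\maketitle

\begin{abstract}
A puncturing certificate bounds the strong independence number of a hypergraph by deleting blocks, applying exact reductions, and summing the reciprocal weights of the blocks that remain. Wu and Cong introduced these certificates and asked when they are tight. We prove that it is NP-hard to distinguish $n$-vertex instances with an exactly tight certificate from instances on which every certificate is too large by a factor $\Omega(\log n)$. This holds even when a maximum strong independent set is supplied and the linear programming (LP) bound is exact. The proof rests on an explicit layered grid family whose LP bound is exact, but on which every certificate loses a factor $(\ln n)/180$. Both lower bounds are optimal up to constants. For blocks of size at most $r$, we give a randomized polynomial-time algorithm that finds a certificate within $(\frac13+o(1))\ln r$ of the LP bound, whereas the original greedy puncturing search can lose a factor $n/6$.
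\end{abstract}

\noindent\textbf{ACM CCS:} Theory of computation---Problems, reductions and completeness; Rounding techniques. Mathematics of computing---Hypergraphs.

\section{Introduction}

A vertex set in a hypergraph is strongly independent if no hyperedge, or \emph{block}, contains two of its members. To show that such a set is nearly maximum, one needs an upper bound on the optimum $\alpha$. Wu and Cong \cite{wucong} build their bounds from the closed form $\sum_B 1/w(B)$, where the weight $w(B)$ is the least degree of a vertex in $B$. They sharpen this sum by deleting blocks, removing dominated vertices, and fixing vertices of degree one. We call any bound obtained by these moves a \emph{puncturing certificate}.

Their motivating application is MinHash deduplication. On corpora with billions of documents, they report greedy solutions that reach at least $99.43\%$ of a greedily found certificate. They give no worst-case guarantee for the certificates, and they list the characterization of tight instances as future work. Two things could make a certificate poor: the search may miss a good sequence of moves, or no good sequence may exist.

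This paper determines the order of both losses in terms of the number of vertices $n$ and the maximum block size $r$. Every certificate is at least the fractional covering number $\rho^*$, which can itself be far from $\alpha$. To isolate the loss caused by the certificates, all our lower-bound instances have $\alpha=\rho^*$. Theorem~\ref{thm:gap} gives explicit families on which every certificate exceeds $\alpha\ln n/180$, and Corollary~\ref{cor:iteration} shows that a logarithmic gap survives any fixed number of local reweighting rounds. Theorem~\ref{thm:round} gives an algorithm that finds a certificate of expected value at most $(\frac13+o(1))\rho^*\ln r$ on every family. Theorem~\ref{thm:hard} shows that a logarithmic factor is NP-hard to avoid even on instances that have an exact certificate. In particular, tightness is NP-complete to recognize.

The guiding idea of the lower bound is to make every cheap way of removing low-degree vertices create others. We stack about $\log\log n$ levels of threshold constraints over one common set of blocks. A certificate can neutralize a level by bringing the level below it to its threshold, but this exposes vertices of degree at most three in the same common blocks. The LP costs of the levels form a geometric series, so the depth of the stack costs only a factor two.

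The closed form is known in coding theory as the local degree bound. Kulkarni and Kiyavash \cite{kk} used it for deletion codes, and Cullina and Kiyavash \cite{ck} stated it for general incidence structures and extended it to an iteration. Exact reductions for strong independent sets are also studied in \cite{grossmann}. The closest quantitative results concern covers. Some set of at most $(1+\ln r)\rho^*$ blocks covers all vertices \cite{johnson,stein,lovasz}, and the leading constant is optimal (see \cite[Theorem~5.5]{chs}). Minimum covers are NP-hard to approximate within $(1-\varepsilon)\ln n$ \cite{ds}, following \cite{feige}. These lower bounds do not carry over to certificates: if all degrees are equal and all block sizes are equal, the closed form equals $\rho^*$, however large the minimum cover is. On the positive side, the multi-cover bound of Nasz\'odi and Polyanskii \cite{np} yields certificates within $(\frac12+o(1))\ln r$ of $\rho^*$ (Remark~\ref{rem:multi}). Table~\ref{tab:compare} collects these comparisons.

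\begin{table}[t]
\centering
\caption{Worst-case ratio to the LP bound $\rho^*$.}
\label{tab:compare}
\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.29\textwidth}>{\raggedright\arraybackslash}p{0.26\textwidth}>{\raggedright\arraybackslash}p{0.37\textwidth}@{}}
\toprule
Approach & Ratio & Relation to this work\\
\midrule
Greedy puncturing \cite{wucong} & At least $n/6$ & Shown in Example~\ref{ex:greedy}.\\
\midrule
Minimum cover \cite{johnson,stein,lovasz} & $(1+o(1))\ln r$ & Bounds the best certificate from above.\\
\midrule
Two-fold covers \cite{np} & At most $(\frac12+o(1))\ln r$ & Converted to certificates in Remark~\ref{rem:multi}.\\
\midrule
Reverse puncturing (this work) & At most $(\frac13+o(1))\ln r$ & Runs in randomized polynomial time.\\
\midrule
Best puncturing certificate (this work) & $\Theta(\log n)$ and $\Theta(\log r)$ & NP-hard to approximate within a logarithmic factor, even when it equals $\alpha$.\\
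\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation and Preliminaries}

Let $\B=\{B_x:x\in X\}$ be a nonempty finite indexed family of nonempty blocks. Put $V:=\bigcup_xB_x$, $n:=|V|$, and $r:=\max_x|B_x|$. The \emph{support} of a vertex is $I(v):=\{x:v\in B_x\}$, and its degree is $d(v):=|I(v)|$. Thus $\alpha(\B)$ is the largest number of vertices with pairwise disjoint supports. We often specify a family by listing its supports, with one vertex for each listed subset of $X$. The block weights and the closed form are
\[
w(B):=\min_{v\in B}d(v),\qquad U(\B):=\sum_{x\in X}\frac1{w(B_x)}.
\]

For $y\in\mathbb{R}^X_{\ge0}$ and $T\subseteq X$, write $y(T):=\sum_{x\in T}y_x$. The vector $y$ is a \emph{fractional cover} if $y(I(v))\ge1$ for all $v$. Let $\rho^*(\B)$ be the minimum of $y(X)$ over fractional covers, and let $\rho(\B)$ be the least number of blocks covering $V$. Then $\alpha\le\rho^*\le\rho$.

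\begin{definition}[Puncturing certificate]\label{def:cert}
A state consists of a counter $q$, a set $V'\subseteq V$ of live vertices, and a set $J\subseteq X$ of live indices. The initial state is $(0,V,X)$. Three moves are allowed.
\begin{enumerate}[label=(M\arabic*),leftmargin=3em,itemsep=0.15em]
\item \textbf{Puncture.} Remove an index from $J$, provided that $I(v)\cap J$ stays nonempty for every $v\in V'$.
\item \textbf{Dominance.} If distinct $u,v\in V'$ satisfy $I(u)\cap J\subseteq I(v)\cap J$, remove $v$ from $V'$.
\item \textbf{Weight-1 preclusion.} If $u\in V'$ has $I(u)\cap J=\{x\}$, declare $u$ a root, add one to $q$, remove the vertices of $B_x$ from $V'$, and remove $x$ from $J$.
\end{enumerate}
A \emph{puncturing certificate} is any sequence of moves. Its value is $q+U(\{B_x\cap V':x\in J\})$ in the final state, where empty blocks are omitted and the others keep their indices. Let $\Uopt(\B)$ be the least value of a certificate.
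\end{definition}

\begin{remark}[Scope]
In \cite{wucong}, the closed-form bound, the weight-1 bound, twin compression, layered superset sharpening, iterative puncturing, and the reweighted covering bounds all arise from particular sequences of these moves. The covering count is at least $\rho$. So is the witness-matching bound: by K\"onig's theorem, a witness graph with matching number $\nu$ yields at most $\nu$ blocks covering the vertices removed in its layer. By Proposition~\ref{prop:normal} below, all these bounds are therefore at least $\Uopt$. The optional pivot-inclusion rule of \cite[Theorem~3(ii)]{wucong} is not used by their certificate algorithms and is not among our moves.
\end{remark}

\begin{example}[Running example: block family]
Let $m\ge2$, and take the blocks
\[
Y=\{u_1,\dots,u_{2m}\},\qquad Z=\{v_1,\dots,v_m\},\qquad P_i=\{u_i,v_{\lceil i/2\rceil}\}\quad(1\le i\le2m).
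\]
Here $n=3m$, $d(u_i)=2$, and $d(v_j)=3$. The set $\{u_1,v_2\}$ is strongly independent and $Y,Z$ cover $V$, so $\alpha=\rho^*=2$. Block $Z$ has weight $3$ and all other blocks have weight $2$. Hence $U(\B)=m+\frac56$.
\end{example}

\section{Characterization of Optimal Certificates}

Although the moves may be interleaved, the best attainable value depends only on the set of punctured indices.

\begin{definition}[Admissible sets, traces, and reduced weights]
A set $D\subseteq X$ is \emph{admissible} if it contains no support. Its \emph{traces} are the sets $I(v)\setminus D$. A trace is \emph{minimal} if it properly contains no other trace. Let $w_D(x)$ be the least size of a minimal trace containing $x$, or $\infty$ if there is none, and put
\[
U_D:=\sum_{x\in X}\frac1{w_D(x)}.
\]
\end{definition}

\begin{proposition}[Normal form]\label{prop:normal}
The set $D$ of indices punctured by a certificate is admissible, and the certificate has value at least $U_D$. Conversely, every admissible $D$ yields a certificate of value $U_D$. Moreover,
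\[
\rho^*(\B)\le\Uopt(\B)=\min_{D\text{ admissible}}U_D\le\rho(\B).
\]
\end{proposition}

\begin{proof}
Follow a certificate, with $D$ denoting the indices punctured so far. A live vertex lies in no precluded block, so its trace is the nonempty set $I(v)\cap J$. The trace of a root consists of its precluded index, which is never punctured later.

At all times, every trace contains the trace of a live vertex or a root. Indeed, (M1) preserves containments, the trace of a vertex removed by (M2) contains that of a surviving vertex, and the trace of a vertex removed by (M3) contains that of the new root. Hence the final $D$ is admissible, and every minimal trace belongs to a live vertex or a root. The precluded indices contribute $q$ to $U_D$. A minimal trace containing an index $x\in J$ belongs to a live vertex, so if $w_D(x)$ is finite, the final weight of block $x$ is at most $w_D(x)$. The value is therefore at least $U_D$.

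For the converse, puncture $D$ and apply (M2) until exactly one vertex remains for each minimal trace.

Every trace contains a minimal trace $T$, and $w_D\le|T|$ on $T$. Thus $1/w_D$ has total at least one on every trace, and $U_D\ge\rho^*$. Taking $D$ to be the complement of a minimum cover gives $U_D\le\rho$.
\end{proof}

For an admissible $D$, call an index $b$ \emph{$t$-pivotal} if there is a set $T\ni b$ with $|T|\le t$ such that $D\cup(T\setminus\{b\})$ is admissible and $D\cup T$ is not.

\begin{lemma}[Pivotal indices have small weight]\label{lem:pivot}
If $b$ is $t$-pivotal for $D$, then $w_D(b)\le t$.
\end{lemma}

\begin{proof}
The set $T$ contains a trace, and hence a minimal trace. This minimal trace contains $b$, because $T\setminus\{b\}$ contains no trace.
\end{proof}

\begin{example}[Running example: good and bad punctures]\label{ex:normal}
Puncturing all the blocks $P_i$ leaves two singleton traces, so $\Uopt=2$. If an admissible $D$ contains the index of $Z$, then $v_1,\dots,v_m$ have disjoint traces, and so $U_D\ge m$.
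\end{example}

\section{Lower Bounds for Puncturing Certificates}

\subsection{The Layered Grid Family}

Fix an integer $s\ge1$, and put $k:=2^s$ and $N:=k\cdot16^{s+2}=256k^5$. Let $X_0$ be a linearly ordered set of $N$ indices, called \emph{cells}. For each $0\le i\le s$, partition $X_0$ into consecutive intervals in two ways:
\[
\text{\emph{$i$-tiles} of $16^i$ cells},\qquad\text{\emph{$i$-regions} of $k\cdot16^{i+2}$ cells}.
\]
Each $i$-region is a union of $256k$ $i$-tiles. If $i<s$, it is also a union of $16k$ $(i+1)$-tiles. There are no $(s+1)$-tiles.

For $1\le i\le s$, arrange the cells of each $i$-tile in a $4^i\times4^i$ grid. Create a new index for each row and each column, and call these indices the \emph{lines} of the tile. Let $X_i$ be the set of lines of all $i$-tiles, so that $|X_i|=2N/4^i$. The index set is the disjoint union $X:=X_0\cup\dots\cup X_s$.

For a cell $b$, put $T_0(b):=\{b\}$. For $i\ge1$, let $T_i(b)$ consist of $b$ together with its row and its column in its $i$-tile. Finally, set
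\[
k_i:=2^{s+1-i}-1\quad(0\le i\le s),\qquad p_0:=2^s,\qquad p_i:=2^{s+1-i}\quad(1\le i\le s).
\]
For each $i$, the number of $i$-tiles is divisible by $p_i$. Group them into \emph{bundles} of $p_i$ tiles.

\begin{definition}[Layered grid family]
The family $\G_s$ has index set $X$ and two kinds of supports.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=0.15em]
\item \textbf{(Threshold supports)} Let $R$ be an $i$-region, $0\le i\le s$. Choose $k_i$ distinct tiles from among the $i$-tiles and $(i+1)$-tiles of $R$. From each chosen $i$-tile, take $T_i(b)$ for one of its cells $b$. From each chosen $(i+1)$-tile, take one of its lines. Every union formed in this way is a support.
\item \textbf{(Packing supports)} The cells of each bundle of $0$-tiles form a support. For $i\ge1$, number the lines of every $i$-tile from $1$ to $2\cdot4^i$. For each bundle of $i$-tiles and each number $j$, the $j$th lines of its tiles form a support.
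\end{enumerate}
\end{definition}

The threshold supports create the gap. The packing supports partition $X$ and make the LP bound exact. Call a set a \emph{core} if, for some $i$, it consists of exactly $p_i$ indices of $X_i$.

\begin{lemma}[Optimum and size]\label{lem:size}
Every support of $\G_s$ contains a core, and
\[
\alpha_s:=\alpha(\G_s)=\rho^*(\G_s)=\sum_{i=0}^s\frac{|X_i|}{p_i}<\frac{2N}k.
\]
The family has at most $e^{15k}$ vertices and can be constructed in time $e^{O(k)}$.
\end{lemma}

\begin{proof}
Packing supports are cores. A threshold support of an $i$-region uses $2^{s+1-i}-1$ tiles, so it uses at least $2^{s-i}$ tiles of one level. If these are $(i+1)$-tiles, it contains $2^{s-i}=p_{i+1}$ indices of $X_{i+1}$. If they are $i$-tiles, it contains $p_0$ cells when $i=0$, and $2\cdot2^{s-i}=p_i$ indices of $X_i$ when $i\ge1$.

Assigning $1/p_i$ to each index of $X_i$ therefore gives a fractional cover. Its value is the number of packing supports, and these are pairwise disjoint. Hence
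\[
\alpha(\G_s)=\rho^*(\G_s)=\sum_{i=0}^s\frac{|X_i|}{p_i}=\frac Nk\Bigl(1+\sum_{i=1}^s2^{-i}\Bigr)<\frac{2N}k=512k^4.
\]

A threshold support of a given $i$-region is determined by $k_i$ items, chosen from the $256k\cdot16^i$ cells of the region and the at most $128k\cdot4^i$ lines of its $(i+1)$-tiles. Since $k_i<2k/2^i$, the number of choices is at most
\[
\binom{384k\cdot16^i}{2k/2^i}\le\bigl(192e\cdot32^i\bigr)^{2k/2^i}\le(192e)^{2k(i+1)/2^i}\le(192e)^{2k}\le e^{13k}.
\]
There are $\sum_i16^{s-i}\le2k^4$ regions. Thus $n\le2k^4e^{13k}+512k^4\le3k^4e^{13k}\le e^{15k}$, using $k\ge2$. Enumerating these choices constructs the family.
\end{proof}

\subsection{Clean Cells and the Logarithmic Gap}

Let $D\subseteq X$. An $i$-tile is \emph{broken} if $T_i(b)\subseteq D$ for one of its cells $b$. For $i\ge1$, an $i$-tile is \emph{touched} if one of its lines is in $D$. The \emph{load} of an $i$-region $R$ is
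\[
\lambda_D(R):=\#\{\text{broken $i$-tiles of $R$}\}+\#\{\text{touched $(i+1)$-tiles of $R$}\}.
\]
By construction,
\begin{equation}\label{eq:load}
D\text{ contains a threshold support of }R\quad\Longleftrightarrow\quad\lambda_D(R)\ge k_i.
\end{equation}
Call $R$ \emph{full} if $\lambda_D(R)=k_i-1$. For $i\ge1$, call an $i$-tile \emph{spoiled} if it is touched or if all other tiles of its bundle are touched. A cell is \emph{clean} if it is not in $D$ and lies in no spoiled tile.

\begin{lemma}[Most cells are pivotal]\label{lem:clean}
For every admissible set $D$ of $\G_s$, more than $N/2$ cells are clean, and every clean cell is $3$-pivotal.
\end{lemma}

\begin{proof}
We first count the cells that are not clean. A bundle has at least two tiles, so its spoiled tiles number at most twice its touched tiles. Each touched $(i+1)$-tile thus accounts for at most $2\cdot16^{i+1}$ cells in spoiled $(i+1)$-tiles, and it contributes one unit of load to an $i$-region. Each cell in $D$ contributes one unit of load to a $0$-region. By \eqref{eq:load}, the total load of the $i$-regions is at most
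\[
k_i\cdot\frac{N}{k\cdot16^{i+2}}\le\frac{2^{1-i}N}{16^{i+2}}.
\]
The number of cells that are not clean is therefore at most
\[
\sum_{i=0}^{s-1}2\cdot16^{i+1}\cdot\frac{2^{1-i}N}{16^{i+2}}=\frac N4\sum_{i=0}^{s-1}2^{-i}<\frac N2.
\]

Now let $b$ be clean, and let $R_0,\dots,R_s$ be the regions containing it. The region $R_s$ is full because $k_s=1$. Let $i$ be the \emph{least} level for which $R_i$ is full. We show that $T_i(b)$ witnesses that $b$ is $3$-pivotal.

Since $b$ is clean, its $i$-tile is not broken by $D$. It is broken by $D\cup T_i(b)$. The load of $R_i$ then reaches $k_i$, so $D\cup T_i(b)$ is not admissible.

It remains to check that $D':=D\cup(T_i(b)\setminus\{b\})$ is admissible. If $i=0$, then $D'=D$. If $i\ge1$, then $D'$ adds one row and one column of a previously untouched tile. The only cell on both lines is $b$, and $b\notin D'$. So this tile becomes touched but not broken, and no other tile becomes touched or broken. The only load that changes is that of $R_{i-1}$, which rises by one. As $R_{i-1}$ was not full, $D'$ contains no threshold support. A packing support through either new line also contains a line of every other tile in the bundle. One of those tiles is untouched, because the tile of $b$ was not spoiled. Hence $D'$ contains no packing support either.
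\end{proof}

\begin{theorem}[Logarithmic gap with an exact LP bound]\label{thm:gap}
For every $s\ge1$, the family $\G_s$ satisfies $\alpha(\G_s)=\rho^*(\G_s)$ and
\[
\frac{\Uopt(\G_s)}{\alpha(\G_s)}>\frac k{12}\ge\frac{\ln n}{180}.
\]
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:pivot} and~\ref{lem:clean} give $U_D>N/6$ for every admissible $D$, so $\Uopt(\G_s)>N/6$ by Proposition~\ref{prop:normal}. Lemma~\ref{lem:size} gives $\alpha(\G_s)=\rho^*(\G_s)<2N/k$ and $\ln n\le15k$.
\end{proof}

A natural way to strengthen a certificate is to finish with the iteration of Cullina and Kiyavash \cite{ck}. For an admissible $D$, put $y^{(0)}_x:=1$ for every index $x$ in a minimal trace, and define
\[
y^{(j+1)}_x:=\frac{y^{(j)}_x}{\min\{y^{(j)}(T):T\ni x\text{ a minimal trace}\}},\qquad U_D^{(j)}:=\sum_xy^{(j)}_x.
\]
Then $y^{(1)}=1/w_D$. By \cite[Lemma~1]{ck}, every iterate is a fractional cover and $y^{(j+1)}\le y^{(j)}$.

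\begin{corollary}[The gap survives local reweighting]\label{cor:iteration}
For every admissible set $D$ of $\G_s$ and every $j\ge1$,
\[
U_D^{(j)}>\frac{\ln n}{60(j+2)}\,\alpha(\G_s).
\]
\end{corollary}

\begin{proof}
A clean cell $b$ lies in a minimal trace $T$ with $|T|\le3$. By minimality, no other index of $T$ has reduced weight one. Each of them therefore has value at most $1/2$ in $y^{(j)}$ for all $j\ge1$. Thus $y^{(j)}(T)\le y_b^{(j)}+1$, which gives $1/y_b^{(j+1)}\le1/y_b^{(j)}+1$. Since $1/y^{(1)}_b\le3$, we obtain $y_b^{(j)}\ge1/(j+2)$. Sum over the clean cells and apply Lemma~\ref{lem:size}.
\end{proof}

\section{Randomized Reverse Puncturing}

We now turn to finding certificates. The greedy search of Wu and Cong can be exponentially worse than the limit set by Theorem~\ref{thm:gap}.

\begin{example}[Running example: greedy puncturing]\label{ex:greedy}
The running example has no weight-1 block and no dominated vertex. The search in \cite[Algorithm~2]{wucong} records $m+\frac56$ and then examines the highest weight layer, which contains only $Z$. Deleting $Z$ lowers the sum by $\frac13$, so this puncture is accepted. By Proposition~\ref{prop:normal} and Example~\ref{ex:normal}, every certificate that continues from this state has value at least $m=n/3$, while $\Uopt=2$.
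\end{example}

Our algorithm starts from randomized rounding \cite{rt} with a few surplus samples, and then withdraws the surplus one sample at a time. Puncturing an index of reduced weight two creates a new index of reduced weight one. Few of the latter can appear, so at a typical step few of the withdrawable indices have weight two. This way of counting pivotal elements comes from Russo's formula \cite{russo}, and we carry it out by backwards analysis \cite{seidel}.

Let $y$ be an optimal fractional cover, so that $y(X)=\rho^*\ge1$. Put
\[
L:=\max\{8,\ln r\},\quad\varepsilon:=L^{-1/3},\quad\mu:=\frac{L+\ln L}{1-\varepsilon},\quad t_0:=\lceil\mu\rho^*\rceil+1,\quad t_1:=t_0+\lceil\varepsilon t_0\rceil.
\]

\begin{algorithm}[Randomized Reverse Puncturing]\label{alg:reverse}
Fix an order on $X$.
\begin{enumerate}[leftmargin=1.8em,itemsep=0.15em]
\item Draw $x_1,\dots,x_{t_1}$ independently from the distribution $y/\rho^*$. Write $S_t:=\{x_1,\dots,x_t\}$.
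\item Let $F$ consist of the first index of each support disjoint from $S_{t_1}$. Put $K_{t_1}:=S_{t_1}\cup F$.
\item For $t=t_1,t_1-1,\dots,t_0+1$, put $K_{t-1}:=K_t\setminus\{x_t\}$ if $x_t\notin S_{t-1}$ and this set still meets every support. Otherwise put $K_{t-1}:=K_t$.
\item Among the admissible sets $D_t:=X\setminus K_t$ with $t_0<t\le t_1$, return one that minimizes $U_{D_t}$.
\end{enumerate}
\end{algorithm}

Let $Q_t:=\{x:w_{D_t}(x)=1\}$. Each $K_t$ contains $S_t$ and meets every support. Since $K_{t-1}\subseteq K_t$, a singleton trace remains a trace, and so $Q_t\subseteq Q_{t-1}$.

\begin{lemma}[Few indices of weight one]\label{lem:single}
We have $\Ex|F|\le5\rho^*$ and $\Ex|Q_{t_0}|\le(\varepsilon^{-1}+5)\rho^*$.
\end{lemma}

\begin{proof}
Call a vertex $v$ \emph{thin} if $I(v)\cap S_{t_0}$ is empty or consists of one index $x$ with $y_x<\varepsilon$. Put $u:=y(I(v))\ge1$. The intersection is empty with probability at most $e^{-\mu u}$. For it to equal $\{x\}$, some sample must equal $x$ and all the others must avoid $I(v)\setminus\{x\}$. If $y_x<\varepsilon$, this has probability at most
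\[
\frac{t_0y_x}{\rho^*}\Bigl(1-\frac{u-y_x}{\rho^*}\Bigr)^{t_0-1}\le(\mu+2)\,y_x\,e^{-\mu(u-\varepsilon)}.
\]
Since $8\le L\le\mu\le4L$, the function $ue^{-\mu u}$ decreases for $u\ge1$, and
\[
\Pr[v\text{ is thin}]\le(\mu+3)\,u\,e^{-\mu(u-\varepsilon)}\le(\mu+3)\,e^{-\mu(1-\varepsilon)}=\frac{\mu+3}{L}\,e^{-L}\le\frac5r.
\]
Also $n\le\sum_vy(I(v))\le r\rho^*$. The expected number of thin vertices is therefore at most $5\rho^*$.

Every support used to define $F$ belongs to a thin vertex, which proves the first bound. At most $\rho^*/\varepsilon$ indices have $y_x\ge\varepsilon$. Every other $x\in Q_{t_0}$ has a vertex $v$ with $I(v)\cap K_{t_0}=\{x\}$. This vertex is thin, and different indices give different vertices. The second bound follows.
\end{proof}

\begin{theorem}[Rounding with leading constant one third]\label{thm:round}
Algorithm~\ref{alg:reverse} runs in polynomial time, and its output $D$ satisfies
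\[
\Ex\,U_D\le\Bigl(\frac L3+O(L^{2/3})\Bigr)\rho^*(\B).
\]
\end{theorem}

\begin{proof}
The algorithm solves one linear program and evaluates $O(nL)$ sets, so it runs in polynomial time.

Let $A_t$ be the set of indices $x$ that occur exactly once among $x_1,\dots,x_t$ and have $w_{D_t}(x)=2$. An index of $K_t\setminus S_t$ either lies in $F$ or was refused removal in Step~3. In the second case it formed a singleton trace at that time, so it lies in $Q_t$. An index of $S_t\setminus(Q_t\cup A_t)$ contributes at most $\frac13$ to $U_{D_t}$ if it occurs once among $x_1,\dots,x_t$, and at most $\frac12$ otherwise. In both cases it contributes at most $\frac13$ per occurrence. Hence
\begin{equation}\label{eq:cost}
U_{D_t}\le\frac{t_1}3+|F|+|Q_{t_0}|+\frac{|A_t|}2.
\end{equation}

Fix $t$ with $t_0<t\le t_1$. Condition on the multiset of the first $t$ samples and on the sequence $x_{t+1},\dots,x_{t_1}$. These data determine $F$, $K_t$, and $A_t$, while $x_t$ is a uniformly random member of the multiset. Therefore $\Pr[x_t\in A_t]=\Ex|A_t|/t$.

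Suppose that $x_t\in A_t$. Then $x_t\notin S_{t-1}$ and $x_t\notin Q_t$, so Step~3 removes it. It lies in a minimal trace $\{x_t,x'\}$ of $D_t$, and minimality gives $x'\notin Q_t$. After the removal, $x'\in Q_{t-1}$. Each such step thus creates a new index of weight one, so
\[
\sum_{t=t_0+1}^{t_1}\frac{\Ex|A_t|}{t}\le\Ex|Q_{t_0}|.
\]
By Lemma~\ref{lem:single}, the average of $\Ex|A_t|$ over these values of $t$ is at most
\[
\frac{t_1}{t_1-t_0}\,\Ex|Q_{t_0}|\le(\varepsilon^{-1}+1)(\varepsilon^{-1}+5)\rho^*=O(L^{2/3})\rho^*.
\]
Finally, $t_1=(L+O(L^{2/3}))\rho^*$. The returned value is at most the average of \eqref{eq:cost} over $t$, and taking expectations proves the theorem.
\end{proof}

\begin{corollary}[Order of the worst-case gap]
The supremum of $\Uopt/\rho^*$ is $\Theta(\log n)$ over families with at most $n$ vertices, and $\Theta(\log r)$ over families with blocks of size at most $r$.
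\end{corollary}

\begin{proof}
No block is larger than the vertex set, so Theorem~\ref{thm:round} gives both upper bounds. For the lower bounds, apply Theorem~\ref{thm:gap} with the largest $k=2^s$ such that $e^{15k}$ is at most $n$, respectively $r$.
\end{proof}

\begin{remark}[Comparison with multi-covers]\label{rem:multi}
By \cite[Theorem~1.1]{np}, for every $0<\lambda<1$ some multiset of at most $(1+\lambda)(1+\ln r-\ln\lambda)\rho^*$ blocks covers every vertex twice. Puncture the unused blocks. A block of weight one must have been used at least twice, so the closed form is at most half the size of the multiset. With $\lambda=1/\ln r$, this gives the leading constant $\frac12$. The same argument fails for three-fold covers, because a block used once can have weight two. Step~3 of Algorithm~\ref{alg:reverse} is what controls these blocks.
\end{remark}

\section{Complexity of Certificate Search}

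Theorem~\ref{thm:gap} leaves open whether a good certificate can be found whenever one exists. We rule this out by attaching a copy of $\G_s$ to each clause of a formula. Puncturing a literal of the clause makes its copy easy to certify.

We use the following consequence of the PCP theorem \cite[Proposition~2.1.2]{feige}. For 3CNF formulas in which each variable occurs in five clauses, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies a fixed positive fraction of the clauses. Add the clause $z\vee\bar z$ for each variable $z$. The resulting formula $\varphi$ has $m$ clauses and $h\le m$ variables, and each literal occurs in between one and six clauses. For an absolute constant $\gamma>0$, either $\varphi$ is satisfiable or every assignment falsifies at least $\gamma m$ clauses.

For each support $E$ of $\G_s$, fix a core $\kappa(E)\subseteq E$, using Lemma~\ref{lem:size}. The indices of the family $\B_{\varphi,s}$ are the $2h$ literals and a separate copy $X^C$ of $X$ for each clause $C$. Its supports are:
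\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0.15em]
\item the pair $\{z,\bar z\}$, for each variable $z$;
\item the copy $E^C\subseteq X^C$ of each support $E$ of $\G_s$, for each clause $C$;
\item the \emph{key} $\kappa(E)^C\cup\{\ell\}$, for each support $E$ of $\G_s$, each clause $C$, and each literal $\ell$ of $C$.
\end{enumerate}

\begin{lemma}[Completeness and soundness]\label{lem:reduction}
The family $\B=\B_{\varphi,s}$ satisfies $\alpha(\B)=\rho^*(\B)=h+m\alpha_s$. Moreover:
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=0.15em]
\item if $\varphi$ is satisfiable, then $\Uopt(\B)=\alpha(\B)$;
\item if every assignment falsifies at least $\gamma m$ clauses, then $\Uopt(\B)>\frac{\gamma k}{24}\,\alpha(\B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The pairs in (a) and the copies of the packing supports form $h+m\alpha_s$ disjoint supports. Assign $\frac12$ to each literal and $1/p_i$ to each copy of an index in $X_i$. Every support in (b) or (c) contains a copy of a core, so this is a fractional cover of the same value.

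For (i), let $D$ be the set of true literals of a satisfying assignment. This set is admissible. Each false literal forms a singleton trace. Each $\kappa(E)^C$ is also a trace, because $C$ has a true literal. Every trace contains one of these sets. None of them properly contains another, since two intersecting cores have equal size. They are therefore exactly the minimal traces. Every index of $X_i$ lies in a packing support, which is its own core, so all its copies have reduced weight $p_i$. Hence $U_D=h+m\sum_i|X_i|/p_i=\alpha(\B)$.

For (ii), let $D$ be admissible. By (a), it contains no complementary literals, so some assignment makes all its literals true. At least $\gamma m$ clauses therefore have no literal in $D$. Fix such a clause $C$. The set $D\cap X^C$ is admissible for the copy of $\G_s$ on $X^C$. By Lemma~\ref{lem:clean}, more than $N/2$ cells $b$ are $3$-pivotal in that copy, each with a witness $T\subseteq X^C$.

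The same witness works in $\B$. The set $D\cup T$ contains a support of type (b). A support inside $D\cup(T\setminus\{b\})$ would have to meet $X^C$, since $D$ is admissible. It cannot be a key, because no literal of $C$ is in $D$. It cannot be of type (b), by the choice of $T$. So $D\cup(T\setminus\{b\})$ is admissible, and Lemma~\ref{lem:pivot} gives $w_D(b)\le3$. Summing over these cells and clauses, and using $\alpha(\B)\le2m\alpha_s<4mN/k$, we obtain
\[
U_D>\frac{\gamma mN}6>\frac{\gamma k}{24}\,\alpha(\B).\qedhere
\]
\end{proof}

\begin{theorem}[Exact certificates are hard to approximate]\label{thm:hard}
There is a constant $c>0$ such that it is NP-hard to distinguish families with
\[
\Uopt(\B)=\alpha(\B)\qquad\text{from those with}\qquad\Uopt(\B)>c\ln n\cdot\alpha(\B).
\]
For every sufficiently large fixed $r$, the same holds with $c\ln r$ in place of $c\ln n$ for families with blocks of size at most $r$. Both statements hold even if $\alpha(\B)=\rho^*(\B)$ and a maximum strong independent set is part of the input.
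\end{theorem}

\begin{proof}
By Lemma~\ref{lem:size}, $\B_{\varphi,s}$ has at most $5me^{15k}$ vertices. Each literal occurs in at most six clauses, so every block has size at most $1+6e^{15k}\le e^{16k}$. The maximum strong independent set in the proof of Lemma~\ref{lem:reduction} can be written down without solving $\varphi$.

For the first statement, let $k$ be the least power of two with $k\ge\ln(5m)$. Then $k=O(\log m)$, so the reduction takes polynomial time, and $n\le e^{16k}$. The factor in Lemma~\ref{lem:reduction}(ii) is at least $\gamma\ln n/384$. For the second statement, let $r\ge e^{32}$ and let $k$ be the largest power of two with $e^{16k}\le r$. The factor is then at least $\gamma\ln r/768$. Take $c:=\gamma/768$.
\end{proof}

\begin{corollary}[Recognition and approximability]
Deciding whether $\Uopt(\B)=\alpha(\B)$ is NP-complete. Unless $\mathrm{NP}=\mathrm{RP}$, the best expected ratio to $\Uopt$ achievable by a randomized polynomial-time search for certificates is $\Theta(\log n)$.
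\end{corollary}

\begin{proof}
Tightness is witnessed by an admissible $D$ and a strong independent set of size $U_D$, and it is NP-hard by Theorem~\ref{thm:hard}. Theorem~\ref{thm:round} gives the ratio $O(\log n)$, since $\rho^*\le\Uopt$. Suppose that a search had expected ratio $\frac c2\ln n$. By Markov's inequality, on a tight instance it would return a certificate of value at most $c\ln n\cdot\alpha$ with probability at least $\frac12$. In the other case of Theorem~\ref{thm:hard}, no such certificate exists. This gives $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\begin{remark}[Inclusion-reduced families]
Wu and Cong assume that no block contains another. Equivalently, for all indices $x\ne x'$, some support contains $x$ and avoids $x'$. Our families have this property. If $x$ is a cell or a line, take a threshold support made only of indices from the class $X_i$ of $x$; there are enough tiles to avoid $x'$. If $x$ is a literal, take its pair or one of its keys.
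\end{remark}

\section{Conclusion}

Puncturing certificates lose a logarithmic factor against the LP bound in the worst case, however their moves are chosen. Efficient search loses a logarithmic factor even when an exact certificate exists, unless $\mathrm{NP}=\mathrm{RP}$. Within these limits, the linear loss of greedy puncturing can be reduced to $(\frac13+o(1))\ln r$, which is one third of the worst-case loss of a minimum cover.

We have determined the order of the gap but not its leading constant, and we did not optimize the constant $1/180$. Algorithm~\ref{alg:reverse} starts from an LP solution, so it measures the strength of the certificates and is not a substitute for the LP; we do not know whether a purely greedy rule attains its guarantee. It also remains open whether a logarithmic gap survives when the reweighting in Corollary~\ref{cor:iteration} is run to convergence.

\end{document}
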